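# Holes of Logarithmic Depth in Miller's Discretely-convex Sets

Claude

*Autonomous unpublished manuscript*

**Keywords:** discrete convexity, chord property, approximately convex set, Jensen's inequality, Riesz product.

## Abstract

A set $S\subseteq\mathbf Z^n$ is discretely-convex in the sense of Miller if every point of a segment between two points of $S$ can be rounded to a point of $S$. An example of Károlyi, recorded by Murota and Shioura, shows that such a set can miss an integer point of its convex hull. We ask how far the missing point can be from $S$, and prove that the largest possible $\ell_\infty$-distance has order $\log n$. If rounding is required for convex combinations of $r$ points, where $2\le r\le n+1$, the largest Hausdorff distance between $S$ and its convex hull has order $\log(n+1)/\log r$. This is also the order of the radius within which Jensen's inequality holds for the corresponding functions with values in $\mathbf R\cup\{+\infty\}$. The leading constants are not determined.

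## 1 Introduction

In real space, a set that contains the segment between any two of its points contains all their convex combinations. On the integer lattice, a condition on pairs of points has to involve rounding. Whether it still controls the convex hull depends on whether the rounding errors accumulate.

For the main classes of discrete convex analysis they do not. A set closed under both $\lceil (x+y)/2\rceil$ and $\lfloor (x+y)/2\rfloor$ is L$^\natural$-convex [13, Section 5.5]. The integrally-convex sets of Favati–Tardella [5] are also characterized by a condition on midpoints [15, Theorem 2.1]. Sets of either kind contain every integer point of their convex hulls. Kimura–Makino–Yamada–Yoshizumi [9] give a recent comparison of classes defined by midpoint operations.

Miller's discrete convexity [12] asks only that each point of a segment have some rounding in the set. For sets, this is the chord property that Rosenfeld [16] introduced in digital geometry. Kim–Rosenfeld studied it in the plane [7] and used a version for triangles in dimension three [8]. In their comparison of discrete convexity concepts, Murota–Shioura [14, Example 3.1] record a set in $\mathbf Z^3$, due to Károlyi, that satisfies Miller's condition but misses an integer point of its convex hull. That point is at distance one from the set. It is natural to ask whether a missing point must always be close to the set.

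An upper bound comes from the theory of approximate convexity, which began with Hyers–Ulam [6]. Suppose that all segments between points of a subset of an $n$-dimensional normed space stay within distance one of that subset. Then its convex hull stays within distance $\lceil\log_2(n+1)\rceil$; see Dilworth–Howard–Roberts [3, Theorem 3.1], who credit this bound to Casini and Papini. Einy–Haimanko [4] apply an estimate of this type to sets of integer vectors. For real sets the logarithm is necessary [3], but rounding the known examples does not yield Miller's condition (Remark 3.4). We know of no earlier lower bound for Miller's sets that grows with $n$.

In this paper, we construct discretely-convex sets whose convex hulls contain an integer point at distance $\Omega(\log n)$ from the set, even when the distance is averaged over the coordinates (Theorem 3.2). Imposing the rounding condition on triangles, or on simplices of any fixed dimension, does not change this order. More precisely, we determine the joint dependence on the dimension and the number of points, up to absolute constants (Theorem 3.3). We also obtain Jensen-type inequalities for functions. For Miller's class they improve the general upper bound asymptotically by a factor of four (Theorems 4.1, 4.2).

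Section 2 contains the definitions. Section 3 treats sets and Section 4 treats functions. The two longer proofs are in Section 5.

## 2 Definitions

We write $x(j)$ for the $j$th component of a vector $x$, $\chi_i$ for the $i$th unit vector, and $\mathbf 1$ for the all-one vector. The symbol $\|\cdot\|$ without a subscript denotes the $\ell_\infty$-norm. Rounding and vector inequalities are componentwise. Put
$$\Delta_r=\Big\{\lambda\in\mathbf R^r\ \Big|\ \lambda_i\ge0,\ \sum_{i=1}^r\lambda_i=1\Big\},\qquad \mathrm N_0(x)=\{y\in\mathbf Z^n\mid \lfloor x\rfloor\le y\le\lceil x\rceil\}.$$
Thus $\mathrm N_0(x)$ consists of the integer vectors $y$ with $\|y-x\|<1$.

Let $r\ge2$ be an integer. We call $f:\mathbf Z^n\to\mathbf R\cup\{+\infty\}$ *$r$-wise discretely-convex* if
$$\min\Big\{f(y)\ \Big|\ y\in \mathrm N_0\Big(\sum_{i=1}^r\lambda_ix_i\Big)\Big\}\le\sum_{i=1}^r\lambda_if(x_i)\tag{2.1}$$
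for all $\lambda\in\Delta_r$ and all $x_1,\dots,x_r$ in $\operatorname{dom}f=\{x\mid f(x)<+\infty\}$. The case $r=2$ is Miller's *discrete convexity*, in the form used in [14]. A set is $r$-wise discretely-convex if its indicator function, with values $0$ and $+\infty$, is so.

A *hole* of a nonempty set $S\subseteq\mathbf Z^n$ is an integer point of $\operatorname{conv}S$ that is not in $S$. The *depth* of $S$ is its Hausdorff distance from its convex hull:
$$\operatorname{depth}(S)=\sup_{z\in\operatorname{conv}S}\ \min_{x\in S}\|x-z\|.$$
Let $\rho_r(n)$ be the supremum of $\operatorname{depth}(S)$ over nonempty $r$-wise discretely-convex sets $S\subseteq\mathbf Z^n$.

**Remark 2.1** An integrally-convex set satisfies $z\in\operatorname{conv}(S\cap\mathrm N_0(z))$ for every $z\in\operatorname{conv}S$. It is therefore $r$-wise discretely-convex for every $r$, has no holes, and has depth at most one. □

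## 3 Holes of Discretely-convex Sets

Table 1 compares the results of this section with the known cases, which occupy its first two rows.

Table 1: Largest depth of a set in $\mathbf Z^n$

| Class | Largest depth |
|---|---|
| closed under both rounded midpoints | at most $1$, no holes |
| integrally-convex | at most $1$, no holes |
| closed under the rounded-up midpoint | $\Theta(\log n)$ (Cor. 3.5) |
| discretely-convex | $\Theta(\log n)$ (Th. 3.3) |
| $r$-wise discretely-convex, $2\le r\le n+1$ | $\Theta(\log_r(n+1))$ (Th. 3.3) |

**Example 3.1 (Károlyi; see [14])** The set
$$\{x\in\mathbf Z^3\mid x\ge0,\ x(1)+x(2)+x(3)=2\}\cup\{(1,2,0),(0,1,2),(2,0,1)\}$$
is discretely-convex. The point $(1,1,1)$ is a hole at distance one from it. □

In high dimension there are much deeper holes, even if the rounding is always upward.

**Theorem 3.2** *There are absolute constants $c_0,C_0>0$ with the following property. For all $n\ge1$ and $r\ge2$, there exist a set $S\subseteq\mathbf Z^n\cap[-n^2,n^2]^n$ and a point $z\in\mathbf Z^n\cap\operatorname{conv}S$ such that*
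$$\Big\lceil\sum_{i=1}^r\lambda_ix_i\Big\rceil\in S\qquad(x_1,\dots,x_r\in S,\ \lambda\in\Delta_r),\tag{3.1}$$
$$\frac1n\|x-z\|_1\ge c_0\log_r n-C_0\qquad(x\in S).\tag{3.2}$$
*In particular, $S$ is $r$-wise discretely-convex.*

**Proof.** See Section 5.1. □

**Theorem 3.3** *There is an absolute constant $c>0$ such that, for $2\le r\le n+1$,*
$$c\log_r(n+1)\le\rho_r(n)\le\lceil\log_r(n+1)\rceil.$$
*If depth is measured in the $\ell_p$-norm, where $1\le p<\infty$, both bounds hold after multiplication by $n^{1/p}$.*

**Proof.** Let $\rho$ be the largest depth in the norm $n^{-1/p}\|\cdot\|_p$, where $1\le p\le\infty$. This norm lies between $n^{-1}\|\cdot\|_1$ and $\|\cdot\|$. Theorem 4.1 below, applied to indicator functions, gives the upper bound.

Theorem 3.2 gives $\rho\ge c_0\log_r(n+1)-(c_0+C_0)$. The set $\{0,1\}^n$ and its center give $\rho\ge1/2$. Hence $(1+2c_0+2C_0)\rho\ge c_0\log_r(n+1)$. □

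**Remark 3.4** The entropy construction of [3] gives real sets whose segments stay within distance $\varepsilon$ of the set and whose depth is about $\varepsilon\log_2n$. Rounding such a set down gives a lattice set whose segments stay within distance $1+\varepsilon$. Miller's condition requires distance strictly less than one. This corresponds to $\varepsilon=0$, where that construction gives nothing. In Theorem 3.2 the depth is produced by the rounding errors alone. □

Of the two roundings that define L$^\natural$-convex sets, one alone does not give bounded depth.

**Corollary 3.5** *Among subsets of $\mathbf Z^n$ closed under $(x,y)\mapsto\lceil(x+y)/2\rceil$, the largest distance from a hole to the set is $\Theta(\log n)$ as $n\to\infty$. The same holds for discretely-convex sets.*

**Proof.** Use Theorem 3.2 with $r=2$, and Theorem 4.2 below. □

**Corollary 3.6**
(i) *For a sequence of integers $r(n)\ge2$, the numbers $\rho_{r(n)}(n)$ are bounded if and only if there is $\varepsilon>0$ such that $r(n)\ge n^\varepsilon$ for all large $n$.*
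(ii) *For each fixed $r$, there are $r$-wise discretely-convex sets in $\mathbf Z^n$ whose Hausdorff distance from every convex subset of $\mathbf R^n$ is $\Omega(\log n)$.*

**Proof.** Part (i) follows from Theorem 3.3 and the bound $\rho_r(n)\le\rho_{n+1}(n)\le1$ for $r\ge n+1$.

For (ii), suppose that a convex set $C$ has Hausdorff distance $\delta$ from $S$. Every point of $\operatorname{conv}S$ is then within $\delta$ of $C$, and hence within $2\delta$ of $S$. Thus $\delta\ge\operatorname{depth}(S)/2$. □

## 4 Jensen's Inequality for Discretely-convex Functions

Inequality (2.1) extends to any number of points if the neighborhood is enlarged. The first proof is the grouping argument familiar from approximate convexity [2, 3].

**Theorem 4.1** *Let $f$ be $r$-wise discretely-convex, and let $z=\sum_{i=1}^q\lambda_ix_i$ be a convex combination of points of $\operatorname{dom}f$. Then there is $y\in\mathbf Z^n$ with*
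$$f(y)\le\sum_{i=1}^q\lambda_if(x_i)\tag{4.1}$$
*and $\|y-z\|\le\lceil\log_r(n+1)\rceil$.*

**Proof.** Minimize the right-hand side of (4.1) over all weights representing $z$. This linear program has $n+1$ equality constraints. We may therefore assume that $q\le n+1$ and that all weights are positive.

We show by induction on $p$ that radius $p$ suffices when $q\le r^p$. The case $p=0$ is trivial. For $p\ge1$, divide the points into at most $r$ groups of size at most $r^{p-1}$. Replace each group by the point given by the induction hypothesis, carrying the total weight of the group. This moves the barycenter by at most $p-1$ and does not increase the weighted sum of function values. One application of (2.1) completes the induction. □

By Theorem 3.3, indicator functions show that this radius is optimal up to an absolute factor for $2\le r\le n+1$. For $r=2$, the parities of the coordinates can be used to lower the constant.

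**Theorem 4.2** *Suppose that $f$ satisfies (2.1) for $r=2$ and $\lambda=(1/2,1/2)$. For every convex combination $z=\sum_{i=1}^q\lambda_ix_i$ of points of $\operatorname{dom}f$, there is $y\in\mathbf Z^n$ satisfying (4.1) and*
$$\|y-z\|\le\frac14\log_2\big((n+1)\ln(2n)\big)+4.$$
*In particular, $\rho_2(n)\le(1/4+o(1))\log_2n$.*

**Proof.** See Section 5.2. □

**Remark 4.3** Our proof of Theorem 3.2 gives $c_0=5\cdot10^{-6}$, with no attempt at optimization. We do not know whether $\rho_2(n)/\log_2n$ converges. □

## 5 Proofs

### 5.1 Proof of Theorem 3.2

We close a suitable set of $k$ vectors under the operation in (3.1). Each resulting point is a convex combination of these vectors plus a nonnegative error. We must show that the error is large whenever the combination is nearly uniform.

The expression that produces the point may be arbitrarily long, and some of its steps may involve no rounding. We therefore follow a random path through the expression and divide it into stages, according to the size of the largest coefficient. Each stage contributes one factor of a Riesz product, a classical tool for lacunary frequencies [17, Chapter V].

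Throughout the proof,
$$Q=r^5,\qquad B=r^6,\qquad K=B^4,\qquad\beta=1/832.$$

Let $A$ be an integer $n\times k$ matrix with rows $a_1,\dots,a_n$, to be chosen later. A *derivation* is a finite rooted tree in which each leaf carries an index in $\{1,\dots,k\}$, and each internal node has $r$ children and carries a vector $\lambda\in\Delta_r$. We attach vectors $x^w\in\mathbf Z^n$ and $\mu^w\in\Delta_k$ to every node $w$. For a leaf with index $i$, put $x^w=A\chi_i$ and $\mu^w=\chi_i$. For an internal node with children $w_1,\dots,w_r$, put
$$x^w=\Big\lceil\sum_i\lambda_ix^{w_i}\Big\rceil,\qquad\mu^w=\sum_i\lambda_i\mu^{w_i}.$$
Let $S_A$ be the set of vectors $x^w$ at the roots of derivations. It contains the columns of $A$ and satisfies (3.1). The $j$th component of each of its points lies between the least and the greatest entry of $a_j$.

The first lemma removes very small weights by expanding them in base $Q$, in the manner of Knuth–Yao [10].

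**Lemma 5.1** *For every derivation there is a Markov chain $(v_t)$ on a countable set of states containing the nodes, together with extensions $x^v\in\mathbf R^n$ and $\mu^v\in\Delta_k$ to all states, such that the following hold.*

(C1) *The vectors $x^v$ are bounded. From every state, the chain almost surely reaches a leaf and stays there.*

(C2) $\mathrm E[\mu^{v_{t+1}}\mid v_t]=\mu^{v_t}$ *and* $\mathrm E[x^{v_{t+1}}\mid v_t]\le x^{v_t}$.

(C3) $\|\mu^{v_{t+1}}\|\le B\|\mu^{v_t}\|$.

(C4) *For every state $v$ there is $m^v\in\{1,\dots,r\}$ with $m^vx^v\in\mathbf Z^n$.*

(C5) *From every state, the next state is a node with probability at least $1-r^{-4}$.*

**Proof.** Leaves are absorbing. Consider an internal node $w$ with weights $\lambda$ and children $w_i$. For $l\ge0$, define
$$\lambda_{i,0}=\lambda_i,\qquad d_{i,l}=\lfloor Q\lambda_{i,l}\rfloor,\qquad\lambda_{i,l+1}=Q\lambda_{i,l}-d_{i,l},\qquad m_l=\sum_i\lambda_{i,l}.$$
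Then $m_0=1$ and $Qm_l=\sum_id_{i,l}+m_{l+1}$. Each $m_l$ is an integer between $0$ and $r-1$.

Whenever $m_l>0$, introduce a state $(w,l)$ with
$$x^{(w,l)}=\frac1{m_l}\Big\lceil\sum_i\lambda_{i,l}x^{w_i}\Big\rceil,\qquad\mu^{(w,l)}=\frac1{m_l}\sum_i\lambda_{i,l}\mu^{w_i}.$$
We identify $(w,0)$ with the node $w$. From $(w,l)$, the chain moves to $w_i$ with probability $d_{i,l}/(Qm_l)$, and to $(w,l+1)$ with probability $m_{l+1}/(Qm_l)$.

Properties (C4) and (C5) are immediate. Each $x^{(w,l)}$ is within distance one of a convex combination of the $x^{w_i}$. Together with (C5) and the finiteness of the tree, this gives (C1).

The identity $Q\lambda_{i,l}=d_{i,l}+\lambda_{i,l+1}$ gives the first part of (C2). It also gives
$$Qm_lx^{(w,l)}-\sum_id_{i,l}x^{w_i}\ge\sum_i\lambda_{i,l+1}x^{w_i}.$$
The left-hand side is integral, so the right-hand side may be rounded up. It then becomes $m_{l+1}x^{(w,l+1)}$, or zero if $m_{l+1}=0$. This proves the second part of (C2).

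Finally, every possible move has probability at least $1/(Qr)=1/B$. Since the vectors $\mu^v$ are nonnegative, (C2) implies (C3). □

Define the *error* of a state by
$$g^v=x^v-A\mu^v.$$
By (C1) and (C2), each component of $g^{v_t}$ is a bounded supermartingale that is eventually zero. Hence
$$g^v\ge0\qquad\text{for every state }v.\tag{5.1}$$

We next record an elementary estimate for submartingales.

**Lemma 5.2** *Let $(Y_t)$ be a bounded submartingale with $Y_0=0$, and let $\tau$ be an almost surely finite stopping time. Put $D_t=Y_{t+1}-Y_t$ and $\delta=\mathrm E\,e^{Y_\tau}-1$. Then*

(i) $\mathrm E\min\{1,Y_\kappa^2\}\le e\delta$ *for every stopping time* $\kappa\le\tau$;

(ii) $\mathrm E\min\{1,\sum_{t<\tau}D_t^2\}\le(e+e^2)\delta$.

**Proof.** Put $\psi(y)=e^y-1-y$. The ratio $\psi(y)/y^2=\int_0^1(1-s)e^{sy}\,ds$ is increasing and equals $e^{-1}$ at $y=-1$. Moreover, $\psi$ increases with $|y|$ on each half-line. Therefore
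$$\psi(y)\ge e^{-1}\min\{1,y^2\}.$$
Both $Y_t$ and $e^{Y_t}$ are bounded submartingales. Optional stopping gives $\mathrm E\,\psi(Y_\kappa)\le\mathrm E\,e^{Y_\kappa}-1\le\delta$, which proves (i).

For (ii), let $\kappa$ be the minimum of $\tau$ and the first time at which $|Y_t|>1$. Part (i) gives $\Pr(\kappa<\tau)\le e\delta$. Write $(\mathcal F_t)$ for the filtration. On the event $t<\kappa$,
$$\mathrm E[e^{Y_{t+1}}-e^{Y_t}\mid\mathcal F_t]=e^{Y_t}\,\mathrm E[D_t+\psi(D_t)\mid\mathcal F_t]\ge e^{-2}\,\mathrm E[\min\{1,D_t^2\}\mid\mathcal F_t].$$
Summing over $t$ and taking expectations yields $\mathrm E\sum_{t<\kappa}\min\{1,D_t^2\}\le e^2\delta$. The random variable in (ii) is at most this sum when $\kappa=\tau$, and at most one otherwise. □

The following lemma treats one stage of the path. It is essential that the law of $\xi$ does not depend on the row.

**Lemma 5.3** *Let $0<\theta\le1/K$, and start the chain at a state $v$ with $\|\mu^v\|\le\theta$. There exist an almost surely finite stopping time $\tau$ with $\|\mu^{v_\tau}\|\le K\theta$, and a random vector $\xi\in\mathbf R^k$ with $\theta\le\|\xi\|\le K\theta/8$, such that for every $j$,*
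$$e^{-g^v(j)}\le\mathrm E\big[1-\beta+\beta\cos(2\pi\langle a_j,\xi\rangle)\big]\cdot\mathrm E\,e^{-g^{v_\tau}(j)}.\tag{5.2}$$

**Proof.** Write $\mu_t=\mu^{v_t}$. Let $\tau$ be the first time at which $\|\mu_t\|\ge4B^2\theta$. It is almost surely finite, because $4B^2\theta\le1$ and the norm at a leaf is one. By (C3),
$$\|\mu_1\|\le B\theta,\qquad\tau\ge2,\qquad\|\mu_{\tau-1}\|\ge4B\theta,\qquad\|\mu_t\|<4B^3\theta\le K\theta\quad(t\le\tau).$$
The vectors $\mu_t$ are nonnegative, so any difference of two of them with indices at most $\tau$ also has norm less than $4B^3\theta$.

Call a time $t<\tau$ *high* if $\|\mu_t\|\ge4B\theta$. Let $G$ be the event that $v_1$ is a node and that $v_{t+1}$ is a node for each of the first $r^2$ high times $t$ (for all high times, if there are fewer). The successive high times are stopping times, so (C5) gives
$$\Pr(G)\ge1-(r^2+1)r^{-4}\ge\tfrac12.$$
Let $\sigma$ be the minimum of $\tau$ and the first time at which $v_t$ is a node with $\|\mu_t\|\ge2B\theta$.

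Fix $j$. Then $Y_t=g^v(j)-g^{v_t}(j)$ is a bounded submartingale with $Y_0=0$; define $D_t$ and $\delta$ as in Lemma 5.2. Write $|u|_{\mathbf T}$ for the distance from $u\in\mathbf R$ to the nearest integer. We define $\xi$ on $G$, without reference to $j$, in two cases.

*Case 1: there is $t\le\tau$ such that $v_t$ is a node and $\|\mu_t\|\ge2B\theta$.* The first such time is $\sigma$. Put $\xi=\mu_\sigma-\mu_1$, so that $B\theta\le\|\xi\|\le4B^3\theta$. Both $x^{v_1}$ and $x^{v_\sigma}$ are integral. Hence $Y_\sigma-Y_1\equiv\langle a_j,\xi\rangle\pmod1$, and
$$|\langle a_j,\xi\rangle|_{\mathbf T}^2\le\min\{1,(Y_\sigma-Y_1)^2\}\le2\min\{1,Y_\sigma^2\}+2\min\{1,Y_1^2\}.\tag{5.3}$$

*Case 2: there is no such time.* Then $v_\tau$ is not a node, although $\tau-1$ is high. Since $G$ holds, $\tau-1$ is not among the first $r^2$ high times. Thus there are at least $r^2$ high times; let $t_1,\dots,t_{r^2}$ be the first of them. Each $v_{t_i+1}$ is a node, and so $\|\mu_{t_i+1}\|<2B\theta$. Put
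$$\eta_i=m^{v_{t_i}}(\mu_{t_i+1}-\mu_{t_i}),$$
so that $2B\theta\le\|\eta_i\|\le4rB^3\theta$. By (C4), we have $m^{v_{t_i}}D_{t_i}\equiv\langle a_j,\eta_i\rangle\pmod1$. Consequently $|\langle a_j,\eta_i\rangle|_{\mathbf T}\le r|D_{t_i}|$, and
$$\frac1{r^2}\sum_{i=1}^{r^2}|\langle a_j,\eta_i\rangle|_{\mathbf T}^2\le\min\Big\{1,\sum_{t<\tau}D_t^2\Big\}.\tag{5.4}$$
In this case put $\xi=\eta_i$, with $i$ chosen uniformly at random.

Give $\xi$ its law conditional on $G$. Since $4rB^3\le K/8$, its norm lies in the required range. Inequalities (5.3) and (5.4), together with Lemma 5.2, give
$$\tfrac12\,\mathrm E|\langle a_j,\xi\rangle|_{\mathbf T}^2\le(5e+e^2)\delta\le21\delta.$$
Hence $\Phi=\mathrm E\sin^2(\pi\langle a_j,\xi\rangle)$ satisfies $\Phi\le42\pi^2\delta\le415\delta$. As $0\le\Phi\le1$, we obtain
$$e^{-g^v(j)}=\frac{\mathrm E\,e^{-g^{v_\tau}(j)}}{1+\delta}\le\Big(1-\frac\Phi{416}\Big)\mathrm E\,e^{-g^{v_\tau}(j)}.$$
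This is (5.2), because $\sin^2u=(1-\cos2u)/2$. □

**Lemma 5.4** *Let $\theta_0>0$ and $\theta_s=K^s\theta_0$, and let $L\ge0$ be an integer with $\theta_L\le1$. For every state $v$ with $\|\mu^v\|\le\theta_0$, there are random vectors $\xi_0,\dots,\xi_{L-1}$ with $\theta_s\le\|\xi_s\|\le\theta_{s+1}/8$ such that, for every $j$,*
$$e^{-g^v(j)}\le\mathrm E\prod_{s=0}^{L-1}\big(1-\beta+\beta\cos(2\pi\langle a_j,\xi_s\rangle)\big).\tag{5.5}$$

**Proof.** We use induction on $L$. The case $L=0$ is (5.1). For $L\ge1$, apply Lemma 5.3 with $\theta=\theta_0$. Given $v_\tau$, draw $(\xi_1,\dots,\xi_{L-1})$ according to the induction hypothesis for that state and the initial scale $\theta_1$. Independently of these choices, draw $\xi_0$ with the law of $\xi$. Then (5.2) gives (5.5). □

The frequencies in (5.5) depend on the derivation. We therefore need polynomially many rows that average out all relevant frequencies simultaneously. A standard sampling argument provides them.

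**Lemma 5.5** *For all sufficiently large $k$ and every $N\ge k^4$, there are $b_1,\dots,b_N\in\{0,\dots,k^2-1\}^k$ such that*
$$\Big|\frac1N\sum_{j=1}^N\cos(2\pi\langle b_j,\eta\rangle)\Big|\le\frac1k$$
*for all $\eta$ in $\Omega=\{\eta\in\mathbf R^k\mid1/k\le\|\eta\|\le1/2\}$.*

**Proof.** Choose the $b_j$ independently and uniformly. For $\eta\in\Omega$, summing a geometric series in a coordinate of largest modulus gives
$$|\mathrm E\cos(2\pi\langle b_j,\eta\rangle)|\le\frac1{k^2\sin(\pi\|\eta\|)}\le\frac1{2k}.$$
By Hoeffding's inequality, the sample mean differs from this expectation by more than $1/(4k)$ with probability at most $2e^{-k^2/32}$.

Divide $[-1/2,1/2]^k$ into $k^{5k}$ cubes of side $k^{-5}$, and select a point of $\Omega$ from each cube that meets $\Omega$. For large $k$ we have $2k^{5k}e^{-k^2/32}<1$. Hence some sample has mean at most $3/(4k)$ in absolute value at every selected point. Within one cube, each cosine varies by at most $2\pi/k^2$, which is at most $1/(4k)$ for large $k$. □

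We can now prove Theorem 3.2. For $n$ below any fixed threshold, the set $S=\{\mathbf 0\}$ works if $C_0$ is large enough. Assume therefore that $n$ is large, with a threshold independent of $r$.

Let $k$ be the largest integer with $3k^4\le n$ and $k\equiv n\pmod2$, and put $N=(n-k)/2$. Then $N\ge k^4$, $2N\ge n/2$, and $k/2\ge n^{1/5}$. With the vectors of Lemma 5.5, let the rows of $A$ be
$$b_1,\dots,b_N,\quad-b_1,\dots,-b_N,\quad nk^2\chi_1,\dots,nk^2\chi_k.$$
Put
$$u=\frac1kA\mathbf 1\in\operatorname{conv}S_A,\qquad\theta_0=\frac2k,\qquad L=\lfloor\log_K(k/2)\rfloor.$$

**Claim** Every $x\in S_A$ satisfies $\|x-u\|_1\ge n(\beta L-1)/2$.

**Proof.** We may assume $\beta L\ge1$. Take a derivation of $x$, and write $x=A\mu+g$ at its root.

Suppose first that $\mu(i)>2/k$ for some $i$. Let $j$ be the index of the row $nk^2\chi_i$. By (5.1),
$$x(j)-u(j)\ge nk^2(\mu(i)-1/k)>nk\ge nL,$$
which suffices.

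Otherwise $\|\mu\|\le\theta_0$, and Lemma 5.4 applies. Fix an outcome of $(\xi_s)$. Let $\varepsilon_0,\dots,\varepsilon_{L-1}$ be independent, with values $0,1,-1$ taken with probabilities $1-\beta,\beta/2,\beta/2$. The product in (5.5) equals
$$\mathrm E_\varepsilon\cos(2\pi\langle a_j,\eta\rangle),\qquad\text{where }\eta=\sum_s\varepsilon_s\xi_s.$$
If $\varepsilon\ne0$ and $s$ is its last nonzero position, then
$$\|\eta\|\ge\theta_s-\frac18\sum_{t=1}^s\theta_t\ge\frac34\theta_s\ge\frac1k,\qquad\|\eta\|\le\frac18\sum_{t=1}^{L}\theta_t\le\frac14.$$
Thus $\eta\in\Omega$ unless $\varepsilon=0$. Averaging (5.5) over the first $2N$ rows and using Lemma 5.5, we get
$$\frac1{2N}\sum_{j=1}^{2N}e^{-g(j)}\le(1-\beta)^L+\frac1k\le2e^{-\beta L},$$
where the last step uses $k\ge K^L$. By convexity of the exponential, the average of $g(j)$ over these rows is at least $\beta L-\ln2$. These rows of $A$ sum to zero, so
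$$\sum_{j=1}^{2N}(x(j)-u(j))=\sum_{j=1}^{2N}g(j)\ge2N(\beta L-1)\ge\frac n2(\beta L-1).\qquad\square$$

It remains to replace $u$ by an integer point. Put
$$S=S_A+\{0,1\}^n,\qquad z=\lceil u\rceil.$$
Then $z\in u+[0,1]^n\subseteq\operatorname{conv}S$. The components of points of $S$ have modulus at most $nk^2+1\le n^2$. For $x_i\in S_A$ and $h_i\in\{0,1\}^n$,
$$\Big\lceil\sum_i\lambda_i(x_i+h_i)\Big\rceil-\Big\lceil\sum_i\lambda_ix_i\Big\rceil\in\{0,1\}^n,$$
so $S$ satisfies (3.1).

For $x\in S_A$ and $h\in\{0,1\}^n$ we have $\|h-(z-u)\|\le1$. The Claim therefore gives
$$\frac1n\|x+h-z\|_1\ge\frac{\beta L-3}2.$$
Since $K=r^{24}$ and $k/2\ge n^{1/5}$, we have $L\ge(\log_rn)/120-1$. This proves (3.2) with $c_0=\beta/240>5\cdot10^{-6}$. □

### 5.2 Proof of Theorem 4.2

Put $\Lambda=\ln(2n)$. We call a pair of integer vectors *odd at $j$* if the sum of their $j$th components is odd. Rounding the midpoint of a pair changes its $j$th component by $1/2$ if the pair is odd at $j$, and leaves it unchanged otherwise.

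**Lemma 5.6** *Let $N\ge2$ be even. Any list of $N$ vectors in $\mathbf Z^n$ can be divided into pairs so that, for every $j$, the number of pairs odd at $j$ is at most*
$$\frac N4+\min\Big\{\frac N4,\ 4\sqrt{N\Lambda}\Big\}.$$

**Proof.** The bound $N/2$ holds for every pairing. For the other bound, order the list uniformly at random and pair consecutive entries. Let $X_j$ count the pairs odd at $j$. If $b$ entries have odd $j$th component, then
$$\mathrm EX_j=\frac{b(N-b)}{N-1}\le\frac N4+\frac12.$$
A transposition changes $X_j$ by at most two. Hence the martingale obtained by revealing the order one position at a time has differences bounded by two. Azuma's inequality [1, Chapter 7] gives
$$\Pr\big(X_j>\mathrm EX_j+\sqrt{8N\Lambda}\big)\le e^{-\Lambda}=\frac1{2n}.$$
Some pairing avoids all $n$ of these events. Finally, $1/2+\sqrt{8N\Lambda}\le4\sqrt{N\Lambda}$. □

As in the proof of Theorem 4.1, we may assume $q\le n+1$. Suppose first that all $\lambda_i$ are multiples of $2^{-p}$. We may also assume that none equals one. We process the binary digits from the least significant upward, as in the rounding method of Lovász–Spencer–Vesztergombi [11].

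Create a copy of $x_i$ with weight $2^{-l}$ whenever the $l$th binary digit of $\lambda_i$ is one. For $l=p,p-1,\dots,1$, let $N_l$ be the current number of items of weight $2^{-l}$. This number is even, since the total weight and all other current weights are multiples of $2^{1-l}$. Pair these items by Lemma 5.6. Replace each pair by one item of weight $2^{1-l}$, namely a rounding of its midpoint whose function value is at most the average value of the pair.

The weighted sum of function values never increases. At the end, one item $y$ of weight one remains, and it satisfies (4.1).

We have $N_l\le2^l$. Also $N_l\le q+N_{l+1}/2$, with $N_{p+1}=0$, so $N_l\le2q$. At stage $l$, each pair odd at $j$ changes the $j$th component of the barycenter by $2^{-l}$. Therefore
$$\|y-z\|\le\frac14\sum_{l\ge1}\min\{1,2q\,2^{-l}\}+\frac14\sum_{l\ge1}\min\big\{1,\sqrt{256\Lambda\,2^{-l}}\big\}.$$
Splitting the first sum at $\lfloor\log_2(2q)\rfloor$ bounds it by $\log_2q+3$. Splitting the second at $\lceil\log_2(256\Lambda)\rceil$ bounds it by $\log_2\Lambda+12$. This gives the stated radius.

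For general $\lambda$, take dyadic vectors in $\Delta_q$ converging to $\lambda$. The corresponding integer points $y$ form a bounded sequence, so one of them occurs infinitely often. Passing to the limit along that subsequence proves both inequalities. □
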